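# Surrogate Trajectories in the Efficient Estimation of Treatment Effects: An Exact Bound and Rates Beyond the Labeled Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-term studies often follow $n$ units to the primary outcome and see the rest of their $N$ units only briefly, each at a different stage. We ask what these fragments of surrogate trajectories contribute to estimating an average treatment effect when no surrogacy condition is assumed. For any distribution of observation windows, we find the efficient influence function of the nonparametric model at every law under which the trajectory is Markov. The efficiency bound is determined by the squared distance between the outcome and a copy of it, produced by a random walk that runs the trajectory backward and forward in time. We prove that the bound is the local minimax risk whenever the standard error is of larger order than $(\log N)/n$. This holds without overlap in labeling, and uniformly over state spaces and numbers of time points. We also give a cross-fitted estimator that attains the bound.

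The formula shows that surrogates can improve the rate of convergence, and that weighting the usual surrogate index can miss the optimal rate. For an outcome that thresholds a diffusing marker, one measurement per unlabeled unit lowers the variance from order $1/n$ to order $\log(N/n)/\sqrt{nN}$. The optimally weighted true surrogate index gives only $n^{-2/3}N^{-1/3}$.

## 1 Introduction

A long-term study rarely sees all of its units through to the end. At the interim analysis of a trial, a few early recruits have reached the endpoint and everyone else is at a different stage of follow-up. In a disease registry, a small cohort is monitored continuously, while most patients contribute one laboratory value taken whenever they happened to visit. In the evaluation of a training program, a few participants have a complete earnings history, and many more appear for several consecutive quarters in a rotating survey.

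Kallus and Mao (2025) asked how far surrogates can substitute for scarce outcome data if one does not assume the surrogacy condition of Prentice (1989). When the same surrogate is recorded for everyone, they showed that the gain is governed by the variance that it explains, and is realized through the regression of the outcome on the surrogate. This regression is often called the surrogate index (Athey et al., 2016). Unless it predicts the outcome perfectly, the variance remains of order $1/n$ however many unlabeled units there are. They also treated nested patterns of missing surrogates, and named censored data as a direction for further work.

In the examples above, units reveal different parts of a trajectory, and the parts need not be nested. The efficient influence function is then generally known only as the solution of an operator equation on the space of all trajectories. It is hard to read from that equation what the surrogates are worth, or whether the resulting bound is meaningful when $n/N\to0$.

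We first solve this equation for arbitrary windows of observation at any Markov law (Theorem 2.1). The state spaces are arbitrary, and neither stationarity nor smoothness is needed. The solution contains the bound of Kallus and Mao and the classical bound for dropout as special cases.

We then show that the bound remains valid when labels are very rare. The influence function satisfies an exponential tail inequality with absolute constants (Lemma 2.1), which gives matching finite-sample bounds on the local minimax risk (Theorem 2.2). A cross-fitted estimator attains the bound (Theorem 3.1). When the design is known, this estimator is exactly unbiased whether or not the trajectory is Markov.

Finally, for reversible processes we determine the exchange rate between labeled and unlabeled units (Theorem 4.1). The variance can be polynomially smaller than $1/n$, and also polynomially smaller than that of the best weighted surrogate index.

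Section 1.1 sets up the problem. Section 2 contains the efficiency analysis, Section 3 the estimator, and Section 4 the rates for $N\gg n$. Section 5 concludes. Proofs are in Appendix A.

### 1.1 Problem Setup

Let $T\in\{0,1\}$ be the treatment, $X$ the baseline covariates, and $S$ any early surrogates recorded for every unit. Write $W=(X,T,S)$. Let $Z_1,\dots,Z_{K-1}$ be later surrogates in time order, with values in standard Borel spaces. The primary outcome is $Z_K=Y=Y(T)\in[0,1]$. We call $Z=(Z_1,\dots,Z_K)$ the *trajectory*. The target is $\delta=E[Y(1)-Y(0)]$.

Each unit has a *window* $C$, which is a set of consecutive indices in $\{1,\dots,K\}$, possibly empty. We observe $N$ independent copies of $O=(W,C,Z_C)$. A unit is *labeled*, written $R=1$, if $C=\{1,\dots,K\}$.

**Assumption 1 (Unconfoundedness and treatment overlap).** $Y(t)\perp T\mid X$ for $t=0,1$, and $e(X)=P(T=1\mid X)\in[\epsilon,1-\epsilon]$ for some $\epsilon>0$.

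**Assumption 2 (Missing at random).** $C\perp Z\mid W$, and $P(R=1\mid W)\ge r$ for some $r>0$.

Put $n=Nr$. When labeling is completely at random with probability $r$, this is the expected number of labeled units. Everything except $\epsilon$ may depend on $N$. In particular, $r$ may vanish and $K$ may grow.

Let $\mathcal M$ be the set of all laws satisfying Assumptions 1 and 2. Let $Q(\cdot\mid W)$ be the conditional law of $C$, and call $(e,Q)$ the *design*. Define

$$
\tilde\mu(W)=E[Y\mid W],\qquad \mu(T,X)=E[Y\mid T,X],\qquad \alpha=\frac{T-e(X)}{e(X)(1-e(X))},
$$

so that $\delta=E[\alpha Y]$. Also define

$$
p_j=P(j\in C\mid W),\qquad q_j=P(\{j-1,j\}\subset C\mid W).
$$

Then $q_1=q_{K+1}=0$, and all the other $p_j$ and $q_j$ with $1\le j\le K$ are at least $r$.

**Definition 1.** A law in $\mathcal M$ is *Markov* if $Z_1,\dots,Z_K$ is a Markov chain conditionally on $W$.

This is not a surrogacy condition. The transitions may depend on $T$ in any way, so the treatment may act directly on $Y$. Nor do we impose it on the model. It describes the laws at which we evaluate the bound for $\mathcal M$.

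**Notation.** We write $\|\cdot\|$ for the $L_2(P)$ norm, with fitted functions held fixed. The symbol $c_\epsilon$ denotes constants that depend only on $\epsilon$. We write $a\sim b$ if $a/b\to1$, $a\ll b$ if $a/b\to0$, and $a\asymp b$ if the ratio is bounded away from zero and infinity.

### 1.2 Related Literature

**Surrogates with limited outcome data.** The closest work is Kallus and Mao (2025). Ji, Lei and Zrnic (2025) connect surrogate methods to prediction-powered inference. Du, Kong and Li (2026) and Mukhin et al. (2026) study surrogates for censored survival outcomes. Zhang, Chakrabortty and Bradic (2023) and Testa et al. (2025) allow a vanishing labeling probability. In these last two papers all unlabeled units reveal the same variables, and the effective sample size is at most of the order of the number of labels.

**Nonmonotone missing data.** The operator equation for the efficient influence function is due to Robins, Rotnitzky and Zhao (1994); see also Tsiatis (2006). It has an explicit solution for dropout (Robins and Rotnitzky, 1992). For two variables it leads to alternating projections, as in Bickel, Ritov and Wellner (1991). Berrett (2024) characterizes the bound for general patterns through a generalized analysis of variance and constructs efficient estimators. In survey sampling, Patterson (1950) found the best *linear* estimator for rotating panels with exponentially decaying correlation. Theorem 2.1 can be viewed as a nonparametric counterpart of his result. To our knowledge, its probabilistic form and the tail inequality that follows from it are new.

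**Tools.** Our walk is a version of the persistent random walk of Goldstein (1951). An analogy between linear least squares and scattering appears in Ljung, Kailath and Friedlander (1976). The joint use of forward and backward martingales follows an idea of Lyons and Zheng (1988). Cross-fitting is as in Chernozhukov et al. (2018).

## 2 Efficiency Analysis

### 2.1 The Efficiency Bound

The bound is expressed through a second copy of the outcome.

**Definition 2 (Resampling walk).** Condition on $W$. A walker starts at site $K$, carrying the value $Y$, and steps to the left. Whenever it steps from a site $i$ to a neighboring site $j\in\{1,\dots,K\}$, it does two things.

1. It replaces the value $z$ that it carries by a fresh draw from the law of $Z_j$ given $Z_i=z$ and $W$.
2. It keeps its direction with probability $P(i\in C\mid j\in C,W)$, and otherwise reverses.

The walk stops on leaving $\{1,\dots,K\}$. If it leaves on the right, $Y'$ is the value carried. If it leaves on the left, $Y'$ is a fresh draw from the law of $Y$ given $W$.

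The probability in step 2 is at least $r$, so the walk stops almost surely.

Let $F_j(z)$ be the expected value of $Y'$ for a walker about to leave site $j$ to the right with value $z$. Define $B_j(z)$ in the same way for a walker about to leave to the left. These functions take values in $[0,1]$ and depend on $W$. We evaluate them at $Z_j$ and suppress the arguments. The expected values on arriving at $j$ from the left and from the right are

$$
f_j=B_j+\frac{q_j}{p_j}(F_j-B_j),\qquad b_j=F_j-\frac{q_{j+1}}{p_j}(F_j-B_j). \tag{1}
$$

Conditioning on one step gives, for $2\le j\le K$,

$$
F_{j-1}=E[f_j\mid Z_{j-1},W],\qquad B_j=E[b_{j-1}\mid Z_j,W], \tag{2}
$$

with $F_K=Y$ and $B_1=\tilde\mu(W)$. Set $\phi=0$ if the window is empty, and

$$
\phi=\frac{F_i-B_i}{p_i}+\sum_{j=i+1}^{k}\frac{f_j-F_{j-1}}{q_j}\qquad\text{if }C=\{i,\dots,k\}. \tag{3}
$$

**Theorem 2.1.** *At any Markov law, the efficient influence function for $\delta$ in the model $\mathcal M$ is*

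$$
\psi=\mu(1,X)-\mu(0,X)-\delta+\alpha\{\tilde\mu(W)-\mu(T,X)+\phi\}, \tag{4}
$$

*and the efficiency bound is*

$$
V=\operatorname{Var}\{\mu(1,X)-\mu(0,X)\}+E\big[\alpha^2(\tilde\mu-\mu)^2\big]+E\left[\frac{\alpha^2\,(Y-Y')^2}{2p_K}\right]. \tag{5}
$$

*The bound is unchanged if the design is known, if the law is known to be Markov, or both.*

The windows enter only through the probabilities $p_j$ and $q_j$. Where many units are seen at one time but not at the adjacent time, the walker tends to turn back. An early turn keeps $Y'$ close to $Y$ and makes the bound small.

If each $Z_j$ has $m$ states, (2) is a block tridiagonal system in at most $2Km$ unknowns. The general operator equation has $m^K$ unknowns.

### 2.2 Special Settings

**One common surrogate.** If $K=1$, the walker exits at once, and the last term of (5) is $E[\alpha^2\operatorname{Var}(Y\mid W)/p_1]$. This is Theorem 2.1 of Kallus and Mao (2025).

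**Surrogate and outcome missing separately.** If $K=2$, every law is Markov and every subset is a window. Theorem 2.1 therefore covers every missingness pattern satisfying Assumption 2, nested or not.

**Dropout.** Suppose that every nonempty window starts at $1$. Taking $Z_j$ to be the history up to time $j$, for $j<K$, makes every law Markov. Here $q_j=p_j$ for $j\ge2$. The walker gets past site $j$ with probability $p_K/p_j$ and turns at most once. With $M_j=E[Y\mid Z_j,W]$ and $M_0=\tilde\mu$, we recover the classical formula

$$
\frac{E[(Y-Y')^2\mid W]}{2p_K}=\sum_{j=1}^K\frac{E[(M_j-M_{j-1})^2\mid W]}{p_j}.
$$

**Single visits, delayed entry and rotating panels.** In these designs the walker can turn many times. Section 4 examines single visits in detail.

### 2.3 The Bound Without Overlap

Write $v=V/N$. When $r\to0$, an efficiency bound need not describe the difficulty of the problem, because the least favorable perturbation may be carried by trajectories too rare to be sampled.

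Let $h$ denote the value of (3) for a labeled unit. It is a sum of $K$ terms, each of which can be as large as $1/r$. The next lemma shows that the whole sum is of order $1/r$.

**Lemma 2.1.** *At any Markov law, $E[\exp(r|h|/8)\mid W]\le3$.*

For $\kappa\in(0,1)$, let $\mathcal U_\kappa$ consist of the laws in $\mathcal M$ that have the same design as $P$, and whose distribution of $(W,Z)$ has a density in $[1-\kappa,1+\kappa]$ relative to that under $P$. These laws need not be Markov.

**Theorem 2.2.** *Let $P$ be any Markov law with $v>0$. For all $N\ge3$ and $\kappa\in(0,1)$,*

$$
1-\kappa-\frac{c_\epsilon\log N}{\kappa\,n\sqrt v}\;\le\;\frac1v\,\inf_{\hat\delta}\,\sup_{P'\in\mathcal U_\kappa}E_{P'}\big[(\hat\delta-\delta(P'))^2\big]\;\le\;1+\kappa .
$$

The constant does not depend on $K$, the state spaces, the transitions or the windows. Thus $v$ is the asymptotic local minimax risk, including its constant, whenever

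$$
\sqrt v\gg(\log N)/n. \tag{6}
$$

Apart from the logarithm, this covers every precision that is possible without restricting the outcome. To see this, suppose that $Y$ is seen only for labeled units, that $P(R=1)=r$, and that $n\ge1$. Overwrite each treated unit's outcome with probability $1/(4n)$, by $0$ under one law and by $1$ under another. The two treatment effects differ by $1/(4n)$, while the two samples can be coupled to agree with probability at least $3/4$. No estimator has error $o_p(1/n)$ under both laws.

## 3 Treatment Effect Estimator

### 3.1 Constructing the Estimator

The nuisance is $\eta=(e,Q,\mu,F,B)$. We allow any candidate $\hat\eta$ with the following properties:

- $\hat e\in[\epsilon,1-\epsilon]$.
- $\hat Q$ is absolutely continuous with respect to $Q$ and gives the full window positive probability.
- $\hat\mu,\hat F_j,\hat B_j$ take values in $[0,1]$, $\hat F_K=Y$, and $\hat B_1$ depends only on $W$.

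The candidate need not solve (2). Compute $\hat\phi$ from (1) and (3), and put

$$
\Psi(O;\hat\eta)=\hat\mu(1,X)-\hat\mu(0,X)+\hat\alpha\{\hat B_1-\hat\mu(T,X)+\hat\phi\}.
$$

At a Markov law, $\Psi(O;\eta)=\delta+\psi$.

**Lemma 3.1.** *If $(\hat e,\hat Q)=(e,Q)$, then $E\Psi(O;\hat\eta)=\delta$ under every law in $\mathcal M$. At a Markov law, every candidate satisfies*

$$
|E\Psi(O;\hat\eta)-\delta|\le c_\epsilon\Big\{\|\hat e-e\|\,\|\hat\mu-\mu\|+\|\hat Q/Q-1\|\,\|\hat\phi-\phi\|\Big\}. \tag{7}
$$

**Definition 3 (Cross-fitted estimator).** Split the sample at random into a fixed number of folds of nearly equal size. Let $\hat\eta_{(i)}$ be fitted on the folds that do not contain unit $i$. Set

$$
\hat\delta=\frac1N\sum_{i=1}^N\Psi(O_i;\hat\eta_{(i)}),\qquad \hat V=\frac1N\sum_{i=1}^N\{\Psi(O_i;\hat\eta_{(i)})-\hat\delta\}^2 .
$$

### 3.2 Asymptotic Properties

**Theorem 3.1.** *Consider a sequence of Markov laws satisfying (6). Suppose that on each fold the right side of (7) is $o_p(\sqrt v)$, and that*

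$$
\|\Psi(\cdot\,;\hat\eta)-\Psi(\cdot\,;\eta)\|^2=o_p(V). \tag{8}
$$

*Then $(\hat\delta-\delta)/\sqrt v\to\mathcal N(0,1)$ in distribution and $\hat V/V\to1$ in probability. In particular, Wald intervals with standard error $(\hat V/N)^{1/2}$ have asymptotically nominal coverage.*

With a known design, only (8) is needed. We give two sufficient conditions.

**Proposition 3.1.** *Consider a sequence of Markov laws with known design that satisfies (6). Then (8) holds in either of the following cases.*

*(a) The nuisance is computed from a fitted Markov law $\hat P$ with that design, and*

$$
N\chi^2=o_p(n^2v/\log^2N).
$$

*Here $\chi^2$ is the larger of the two chi-squared divergences between the laws of $O$ under $P$ and $\hat P$.*

*(b) The variables $W$ and $Z_1,\dots,Z_K$ are finitely valued, with $K\ge2$. Both $V$ and the probabilities $P(W=w)$ are bounded away from zero, and $\hat\mu$ is consistent. The functions $\hat F,\hat B$ are computed from the empirical initial and transition frequencies of the labeled training units in each stratum of $W$. Finally, the function*

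$$
\Lambda(z,w)=\sum_{j=2}^K\frac1{P(Z_{j-1}=z_{j-1},\,Z_j=z_j\mid W=w)}
$$

*satisfies $P\{\Lambda(Z,W)>\Lambda_N\}\le N^{-3}$ for some $\Lambda_N\ll n/\log N$.*

In (b), the fitted functions may be set to any value in $[0,1]$ at unseen states, keeping $\hat F_K=Y$ and $\hat B_1$ constant within strata. No smoothing or parametric model is used.

For example, sample a fixed finite-state continuous-time chain at $K$ equally spaced times in $[0,1]$. If its initial probabilities and transition rates are positive, then $\Lambda$ is at most a constant times $K(1+\text{number of jumps})$. The number of jumps has a Poisson tail, so the condition on $\Lambda$ holds if $K\ll n/\log^2N$.

## 4 Very Large Unlabeled Data

We now evaluate the bound as $r\to0$. Labeling is completely at random with probability $r$, and only labeled units reveal $Y$. We work in one stratum of $W$ and study

$$
\Sigma=\tfrac12E(Y-Y')^2 .
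$$

In a balanced trial with $W=T$, formula (5) gives $v=2(\Sigma_0+\Sigma_1)/n$, with one term for each arm.

Let $(\xi_s)_{s\in\mathbb R}$ be a fixed stationary reversible Markov process with a strongly continuous semigroup. Let $Z_j=\xi_{j/K}$ for $j<K$, and let $Y$ be a function of $\xi_1$. The model $\mathcal M$ assumes none of this structure. The predictiveness of the surrogates is described by

$$
D(s)=E\operatorname{Var}(Y\mid\xi_{1-s}),\qquad s\ge0,
$$

which we assume is not identically zero.

Each unlabeled unit has an independent time $J$, uniform on $\{1,\dots,K-1\}$. It reveals either its *history*, $C=\{1,\dots,J\}$, or a single *visit*, $C=\{J\}$. Denote the two values of $\Sigma$ by $\Sigma^{\rm hist}$ and $\Sigma^{\rm visit}$.

For single visits we also consider estimators built from the true surrogate indices $M_j=E[Y\mid Z_j]$. With $Y$ and $M_j$ centered at their mean, these have influence function

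$$
\frac Rr\Big(Y-\sum_{j<K}w_jM_j\Big)+\frac{(1-R)(K-1)}{1-r}\,w_JM_J \tag{9}
$$

for deterministic weights $w_j$. One member of this class is the estimator of Kallus and Mao with surrogate $(J,Z_J)$, averaged over $J$ for labeled units. Let $\Sigma^{\rm index}$ be $r$ times the smallest variance of (9).

**Theorem 4.1.** *Let $\ell=(1-r)/r\to\infty$ and $K\gg\ell$. Then*

$$
\Sigma^{\rm hist}\sim\int_0^\infty D(t/\ell)\,\frac{dt}{(1+t)^2},\qquad
\Sigma^{\rm visit}\sim\int_0^\infty D(t/\ell)\,\frac{e^{-2t}I_1(2t)}{t}\,dt, \tag{10}
$$

*where $I_1$ is the modified Bessel function. For a finite state space, $K\gg\sqrt\ell$ suffices for the second formula. If $K\gg\ell$ and $D(s)\asymp s^\gamma$ as $s\to0$, the orders are as follows.*

| | $0<\gamma<1/2$ | $\gamma=1/2$ | $1/2<\gamma<1$ | $\gamma=1$ |
|---|---|---|---|---|
| $\Sigma^{\rm index}$ | $r^{\gamma/(1+\gamma)}$ | $r^{1/3}$ | $r^{\gamma/(1+\gamma)}$ | $r^{1/2}$ |
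| $\Sigma^{\rm visit}$ | $r^{\gamma}$ | $r^{1/2}\log(1/r)$ | $r^{1/2}$ | $r^{1/2}$ |
| $\Sigma^{\rm hist}$ | $r^{\gamma}$ | $r^{1/2}$ | $r^{\gamma}$ | $r\log(1/r)$ |

The function $D$ is concave, so $\gamma>1$ cannot occur.

**Surrogates improve the rate.** A common surrogate measured a fixed time $s$ before the outcome leaves $\Sigma\ge D(s)>0$. Every entry of the table tends to zero, although no unlabeled unit reveals $Y$.

If the outcome also carries independent measurement noise, (5) adds the noise variance to $\Sigma$. The table then gives the speed at which this irreducible level is approached.

**Weighting the surrogate index is not enough.** For every $\gamma<1$, the first row is polynomially larger than the second. For example, let $\xi$ be an Ornstein–Uhlenbeck process with correlation $e^{-|s|}$, and let $Y=1\{\xi_1>0\}$. Then $D(s)=\arccos(e^{-2s})/(2\pi)\asymp\sqrt s$. Hence

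$$
v\asymp\frac{\log(N/n)}{\sqrt{nN}},
$$

while the best estimator of the form (9) has variance of order $n^{-2/3}N^{-1/3}$.

If $n\ge N^a$ for some $a>1/3$, Theorem 2.2 shows that the former is the minimax rate over $\mathcal U_{1/2}$. The efficient estimator weights a visit by $F_j-B_j$. This difference removes the slowly changing part of the prediction, which earlier visits already estimate well.

**The value of additional visits.** When $\gamma<1/2$, one measurement gives the same rate as the entire history. When $\gamma>1/2$, the history is polynomially better. The next result extends the comparison to schedules with gaps, and to laws that are neither stationary nor Markov. For such cases, $\Sigma$ means $r$ times the efficiency bound for $EY$ in the stratum.

**Corollary 4.1.** *(a) Suppose that unlabeled units have any random set of visits, independent of $Z$, whose last element is $J$. Then $\Sigma^{\rm hist}\le\Sigma\le\Sigma^{\rm visit}$.*

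*(b) The orders of $\Sigma^{\rm hist}$ and $\Sigma^{\rm visit}$ are unchanged if the law of $Z$ is replaced by any law whose density relative to it is bounded away from zero and infinity, uniformly in $N$.*

## 5 Conclusion

For Markov trajectories seen through arbitrary windows, the value of surrogates is given by one formula. That formula is the local minimax risk almost down to the error $1/n$ that limits any analysis without surrogacy. It shows that surrogates can change the rate of convergence, and that the best rate can require more than a weighted prediction of the outcome.

Three questions remain. For windows with gaps we have only the comparison in Corollary 4.1. We do not know whether the logarithm in (6) can be removed. For continuous state spaces, our conditions on nuisance estimation are high-level, and it would be useful to know the weakest smoothness under which they can be met.

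## Appendix A. Proofs

### A.1 Supporting Lemmas

The first lemma is the standard characterization of Robins, Rotnitzky and Zhao (1994), in the form that we need. It requires neither the Markov property nor that $C$ consist of consecutive indices.

**Lemma A.1.** *Under Assumptions 1 and 2, there is a square-integrable $h(W,Z)$ such that $\phi=E[h\mid O]$ satisfies*

$$
E[h\mid W]=0,\qquad E[\phi\mid W,Z]=Y-\tilde\mu. \tag{11}
$$

*For any such $h$, the following hold.*

*(a) $E[\phi^2\mid W]=E[Yh\mid W]$. If $E[\varphi(O)\mid W,Z]-Y$ depends only on $W$, then*

$$
E[\varphi^2\mid W]=E[\phi^2\mid W]+E[(\varphi-\phi)^2\mid W].
$$

*(b) The function (4) is the efficient influence function, whether or not the design is known.*

*Proof.* The operator $h\mapsto E[E[h\mid O]\mid W,Z]$ is self-adjoint, is bounded below by $r$, and fixes functions of $W$. Applying its inverse to $Y-\tilde\mu$ gives (11).

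For (a), we have $E[\varphi\phi\mid W]=E[\varphi h\mid W]=E[Yh\mid W]$. This also holds for $\varphi=\phi$, and both claims follow.

For (b), a submodel has observed score $E[g\mid O]+g_C$. Here $g$ is a score for $(W,Z)$, and $g_C(C,W)$ has mean zero given $W$. Since $E[\phi\mid C,W]=0$, the function $\psi$ is orthogonal to $g_C$. By (11),

$$
E[\psi\mid W,Z]=\mu(1,X)-\mu(0,X)-\delta+\alpha\{Y-\mu(T,X)\},
$$

which is the full-data gradient of $\delta$ (Hahn, 1998). So $\psi$ is a gradient. Moreover, $\psi=E[g_1+g_2\mid O]$, where

$$
g_1=\mu(1,X)-\mu(0,X)-\delta,\qquad g_2=\alpha(\tilde\mu-\mu+h).
$$

We have $Eg_1=0$ and $E[g_2\mid X,T]=0$. Hence $\psi$ lies in the tangent space of the model with known design. ∎

**Lemma A.2.** *Let $F_j,B_j$ be any functions with $F_K=Y$, and define $\phi$ by (1) and (3). Then $E[\phi\mid W,Z]=Y-B_1$.*

*Proof.* The window starts at $j$ with probability $p_j-q_j$. By (1), $(p_j-q_j)(F_j-B_j)/p_j=F_j-f_j$. Therefore

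$$
E[\phi\mid W,Z]=\sum_{j=1}^K(F_j-f_j)+\sum_{j=2}^K(f_j-F_{j-1})=F_K-f_1 .
$$

Finally, $f_1=B_1$ because $q_1=0$. ∎

### A.2 Proofs for Section 2

**Proof of Theorem 2.1.** Condition on $W$ throughout. Put

$$
a_j=\frac{F_j-B_j}{p_j},\qquad d_j=f_j-F_{j-1},\qquad h=a_1+\sum_{j=2}^K\frac{d_j}{q_j}.
$$

The walker's route is independent of the values that it carries. If it starts at site $i$ with the marginal law of $Z_i$, it therefore has the marginal law of $Z_j$ whenever it is at site $j$. It follows that $Y'$ has the law of $Y$, and that $EF_1=\tilde\mu$. Thus $Ea_1=0$.

By (2) and the Markov property,

$$
E[d_j\mid Z_1,\dots,Z_{j-1}]=0, \tag{12}
$$

so $Eh=0$.

Next, (1) gives $q_ja_{j-1}+d_j=f_j-b_{j-1}$. By (2) and the Markov property in reverse time, the mean of this quantity given $Z_j,\dots,Z_K$ is $f_j-B_j=q_ja_j$. Induction on $i$ yields

$$
E\Big[a_1+\sum_{j=2}^i\frac{d_j}{q_j}\;\Big|\;Z_i,\dots,Z_K\Big]=a_i. \tag{13}
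$$

By (12) and (13), $E[h\mid Z_i,\dots,Z_k]$ equals (3). Assumption 2 now gives $\phi=E[h\mid O]$, and Lemma A.2 completes the verification of (11). So (4) is the efficient influence function.

By Lemma A.1(a), and (13) with $i=K$,

$$
E\phi^2=E[Ya_K]=\frac{E[Y(Y-B_K)]}{p_K}=\frac{E[Y(Y-Y')]}{p_K}=\frac{E(Y-Y')^2}{2p_K}.
$$

The terms $g_1$, $\alpha(\tilde\mu-\mu)$ and $\alpha\phi$ are orthogonal, which gives (5).

Finally, $h$ is bounded and is a sum of functions of consecutive pairs $(Z_{j-1},Z_j)$. Tilting the law of $Z$ given $W$ by $\exp(\theta\alpha h)$ therefore preserves the Markov property. Hence $\psi$ also lies in the tangent space of the Markov submodel. ∎

**Proof of Lemma 2.1.** Condition on $W$. Subtracting $1/2$ from $Y$ does not change $h$, so we may assume that $F_j,B_j,f_j,b_j\in[-1/2,1/2]$.

For $2\le j\le K$, let $\bar d_j=b_{j-1}-B_j$ and $\omega_j=r/q_j\le1$. The $d_j$ are martingale differences in forward time. By (2), the $\bar d_j$ are martingale differences in reverse time. All are bounded by $1$ in absolute value.

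Both expressions in (1) are convex combinations of $F_j$ and $B_j$. With $A_j=(F_j^2-B_j^2)/p_j$, convexity of the square gives

$$
\frac{f_j^2-B_j^2}{q_j}\le A_j,\qquad \frac{b_{j-1}^2-F_{j-1}^2}{q_j}\le-A_{j-1}.
$$

Add these inequalities, multiply by $r$, and sum over $j$. The right side telescopes. Using $f_j=F_{j-1}+d_j$ and $b_{j-1}=B_j+\bar d_j$, we obtain on every trajectory

$$
\sum_{j=2}^K\omega_j\big(2F_{j-1}d_j+d_j^2\big)+\sum_{j=2}^K\omega_j\big(2B_j\bar d_j+\bar d_j^{\,2}\big)\le r(A_K-A_1)\le\frac12. \tag{14}
$$

Fix $\sigma=\pm1$. We have $rh=ra_1+\sum_j\omega_jd_j$ and $|ra_1|\le1$. So (14) implies $\sigma rh\le3/2+U+\bar U$, where

$$
U=\sum_j\omega_j\{(\sigma-2F_{j-1})d_j-d_j^2\},\qquad \bar U=\sum_j\omega_j\{-2B_j\bar d_j-\bar d_j^{\,2}\}.
$$

The variables $x_j=\omega_j(\sigma-2F_{j-1})d_j/4$ are forward martingale differences. They satisfy $|x_j|\le1/2$ and $x_j^2\le\omega_jd_j^2/4$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,

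$$
Ee^{U/4}\le E\prod_j(1+x_j)=1 .
$$

The same argument in reverse time gives $Ee^{\bar U/4}\le1$. By the Cauchy–Schwarz inequality, $Ee^{\sigma rh/8}\le e^{3/16}$. Summing over the two signs gives the result, because $2e^{3/16}<3$. ∎

**Proof of Theorem 2.2.** *Upper bound.* Use the estimator $\delta+N^{-1}\sum_i\psi(O_i)$, with $\delta$ and $\psi$ computed at $P$. By Lemma A.2, its mean under any $P'\in\mathcal U_\kappa$ is

$$
E_{P'}[\mu(1,X)-\mu(0,X)+\alpha\{Y-\mu(T,X)\}]=E_{P'}[\alpha Y]=\delta(P').
$$

Its variance is at most $E_{P'}\psi^2/N\le(1+\kappa)v$.

*Lower bound.* Let $g_1,g_2$ be as in the proof of Lemma A.1. We have $\epsilon r(|g_1|+|g_2|)\le2+r|h|$. Lemma 2.1 and Jensen's inequality give $E\exp(\epsilon r|G|/8)\le4$ for both $G=g_2$ and $G=\psi$.

Put $L=16\log N/(\epsilon r)$. For $x>2\log N$ and $k\in\{2,4\}$, the power $x^k$ is at most an absolute constant times $e^x/N$. Hence

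$$
E\big[|G|^k1\{|G|>L\}\big]\le\frac{c_\epsilon}{r^kN},\qquad k=2,4. \tag{15}
$$

Let $\bar g_2=g_21\{|g_2|\le L\}$ and $g=g_1+\bar g_2-E[\bar g_2\mid X,T]$. Then $|g|\le2+2L$. By (15), the error $\Delta=\|g-g_1-g_2\|$ satisfies $\Delta^2\le c_\epsilon/(r^2N)$.

For $|\theta|\le\theta_0=\kappa/(2+2L)$, tilt the law of $(W,Z)$ by $1+\theta g$. Since $E[g\mid X,T]=g_1(X)$, the treatment propensity is unchanged, and these laws lie in $\mathcal U_\kappa$. The target $E_\theta[\alpha Y]$ is linear in $\theta$. Because $\psi$ is a gradient, its slope is

$$
b=E[\psi g]\ge V-\Delta\sqrt V .
$$

The observed-data density is $1+\theta E[g\mid O]$. The Fisher information per observation is therefore at most $I=(\sqrt V+\Delta)^2/(1-\kappa)$.

Take the prior density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $b^2/(NI+\pi^2/\theta_0^2)$.

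Put $x=\log N/(n\sqrt v)$. Since $r^2NV=n^2v$, we have $\Delta/\sqrt V\le c_\epsilon x$ and $L/\sqrt{NV}\le c_\epsilon x$. When $c_\epsilon x<1$, the risk divided by $v$ is thus at least

$$
(1-\kappa)\,\frac{(1-c_\epsilon x)^2}{(1+c_\epsilon x)^2+c_\epsilon x^2/\kappa^2}.
$$

This gives the claim after enlarging $c_\epsilon$. Otherwise the claim is trivial. ∎

### A.3 Proofs for Section 3

**Proof of Lemma 3.1.** Lemma A.2, applied with window law $\hat Q$, gives $E[(\hat Q/Q)\hat\phi\mid W]=\tilde\mu-\hat B_1$. Consequently,

$$
E\Psi(O;\hat\eta)=E\big[\hat\mu(1,X)-\hat\mu(0,X)+\hat\alpha(\mu-\hat\mu)\big]+E\big[\hat\alpha(1-\hat Q/Q)\hat\phi\big].
$$

The first term equals

$$
\delta+E\Big[\Big(\frac e{\hat e}-1\Big)(\mu-\hat\mu)(1,X)\Big]-E\Big[\Big(\frac{1-e}{1-\hat e}-1\Big)(\mu-\hat\mu)(0,X)\Big].
$$

This proves unbiasedness when the design is correct. In the second term we may replace $\hat\phi$ by $\hat\phi-\phi$, since $E[\phi\mid C,W]=0$. The Cauchy–Schwarz inequality then gives (7). ∎

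**Proof of Theorem 3.1.** Let $\Delta_i=\Psi(O_i;\hat\eta_{(i)})-\Psi(O_i;\eta)$. Given the training data, the $\Delta_i$ in one fold are independent and identically distributed, with mean $o_p(\sqrt v)$ and second moment $o_p(V)$. The conditional Chebyshev and Markov inequalities give

$$
N^{-1}\sum_i\Delta_i=o_p(\sqrt v),\qquad N^{-1}\sum_i\Delta_i^2=o_p(V).
$$

By (6) and (15), $L=o(\sqrt{NV})$ and $E[\psi^21\{|\psi|>L\}]=o(V)$. This implies Lindeberg's condition for the $\psi(O_i)$, and hence asymptotic normality.

The sample mean of $\psi^21\{|\psi|\le L\}$ has variance at most $L^2V/N=o(V^2)$. Thus $N^{-1}\sum_i\psi(O_i)^2=V\{1+o_p(1)\}$. The triangle inequality in the empirical $L_2$ norm gives $\hat V/V\to1$ in probability. ∎

**Proof of Proposition 3.1.** *(a)* With a known design, the mean of $\Psi(\hat\eta)-\Psi(\eta)$ given $(W,Z)$ is a function of $(X,T)$ that has mean zero given $X$. The difference is therefore orthogonal to $\psi=E[g_1+g_2\mid O]$, and

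$$
\operatorname{Var}\Psi(\hat\eta)=V+\|\Psi(\hat\eta)-\Psi(\eta)\|^2. \tag{16}
$$

Let $\psi'$ and $V'$ be the efficient influence function and bound at $\hat P$. By (15),

$$
E\psi^4\le L^2(V+c_\epsilon L^2/N),
$$

and the same holds for $\psi'$ and $V'$ under $\hat P$. The assumptions give $L^2/N=o(V)$ and $\chi^2L^2=o_p(V)$.

Applying (16) at $\hat P$, followed by the Cauchy–Schwarz inequality, gives

$$
V'\le E_{\hat P}\psi^2\le V+\chi\,(E\psi^4)^{1/2}=V\{1+o_p(1)\}.
$$

In turn,

$$
\operatorname{Var}\Psi(\hat\eta)\le E\psi'^2\le V'+\chi\,(E_{\hat P}\psi'^4)^{1/2}\le V\{1+o_p(1)\}.
$$

Now (8) follows from (16).

*(b)* By Lemma A.2, $\tilde\mu-\hat B_1=E[\hat\phi-\phi\mid W]$. It therefore suffices to prove that $\|\hat\phi-\phi\|^2=o_p(V)$.

Fix a stratum and condition on its number $n'$ of labeled training units. With probability tending to one, $n'$ is at least a constant times $n$. By Assumption 2, their trajectories are independent draws from the stratum's law $P$. Let $\hat P$ be the fitted chain.

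First, $E\hat P(z)=P(z)$ for every trajectory $z$. Indeed, given all training states up to time $j-1$, the estimated transition from $z_{j-1}$ to $z_j$ is unbiased if $z_{j-1}$ has been seen at that time. If it has not, the product of the earlier factors is already zero.

Next, fix $z$ with $\Lambda(z)\le\Lambda_N$. Put $t=4\log N$ and $s=t\Lambda_N/n'$, so that $s\to0$. Let $P_{j-1,j}$ and $P_j$ be the probabilities of the pair $(z_{j-1},z_j)$ and of the state $z_j$. Let $x_{j-1,j}$ and $x_j$ be the relative errors of their empirical frequencies. If every $x_{j-1,j}\ge-1/2$, then

$$
\log\frac{\hat P(z)}{P(z)}=\sum_{j=2}^K\log(1+x_{j-1,j})-\sum_{j=2}^{K-1}\log(1+x_j)\ge\bar G-\sum_{j=2}^Kx_{j-1,j}^2 .
$$

Here $\bar G$ is the training mean of

$$
G=\frac{1\{Z_1=z_1,Z_2=z_2\}}{P_{1,2}}-1+\sum_{j=3}^K1\{Z_{j-1}=z_{j-1}\}\left(\frac{1\{Z_j=z_j\}}{P_{j-1,j}}-\frac1{P_{j-1}}\right).
$$

This is a sum of martingale differences, with $|G|\le\Lambda_N$ and $EG^2\le\Lambda_N$. By Bernstein's inequality, outside an event of probability at most $2Ke^{-t}$,

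$$
|\bar G|\le3\sqrt s,\qquad x_{j-1,j}^2\le\frac{9t}{n'P_{j-1,j}}\quad\text{for all }j.
$$

For large $N$, these bounds imply $\hat P(z)/P(z)\ge\exp(-3\sqrt s-9s)=1-o(1)$.

Since $K\le\Lambda_N+1\le n$ for large $N$, the exceptional probability is at most $2N^{-3}$, and $|\hat\phi|\le K/r\le N$. Taking expectations over the training sample,

$$
E\big[E_P\hat\phi^2\big]\le\{1+o(1)\}\,E\big[E_{\hat P}\hat\phi^2\big]+O(N^{-1}).
$$

Lemma A.1(a) at $\hat P$ gives $E_{\hat P}\hat\phi^2\le E_{\hat P}\phi^2$. The latter has mean $E_P\phi^2$, because $\hat P$ is unbiased. Lemma A.1(a) at $P$ now gives

$$
E\big[E_P(\hat\phi-\phi)^2\big]\le o(1)\,E_P\phi^2+O(N^{-1}).
$$

Average over the strata, use $\|\phi\|^2\le V$, and apply Markov's inequality. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.1.** By reversibility and the spectral theorem, the autocovariance of the outcome function at lag $s$ is $\int e^{-\lambda s}\nu(d\lambda)$. Here $\nu$ is a measure on $[0,\infty)$ with mass $\operatorname{Var}Y$. Thus

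$$
D(s)=\int(1-e^{-2\lambda s})\,\nu(d\lambda).
$$

In particular, $D$ is increasing and concave, $D(0)=0$, and $D(s)\ge D(1)\min(s,1)$.

*Single visits.* Put $\beta=\ell/(K-1)$. At each site $j<K$ the walker reverses with probability $\tau=\beta/(1+\beta)$. It never reverses at $K$, since $p_K=q_K$. We may therefore let it carry the state $\xi_1$ at site $K$.

Forward and backward steps then use the same transition kernel. On a route that returns to $K$ after $\zeta$ steps, the conditional value of $\frac12E(Y-Y')^2$ is $D(\zeta/2K)$.

The walker exits on the left with probability $r$. To see this, apply Theorem 2.1 to a chain with $Z_1=\dots=Z_K=Y$. There $h=Y-EY$ satisfies (11), so $E\phi^2=\operatorname{Var}Y$. The walk formula gives $E\phi^2=P(\text{left exit})\operatorname{Var}(Y)/r$.

We may thus extend the sites indefinitely to the left, changing $\Sigma^{\rm visit}$ by at most $r$. For the extended walk, put $\rho=e^{-\lambda/K}$, $u=E[\rho^\zeta;\zeta<\infty]$ and $x=x(\lambda)=1-u$. Then

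$$
\Sigma^{\rm visit}=\int x(\lambda)\,\nu(d\lambda)+O(r).
$$

After its first step, the walker either turns back or makes independent copies of the whole excursion until it passes site $K-1$ to the right. Hence

$$
u=\rho^2\left\{\tau+\frac{(1-\tau)^2u}{1-\tau u}\right\},
$$

which rearranges to

$$
\beta x^2=(1-\rho^2)\{1-(1-\beta)x\}. \tag{17}
$$

Let $H(\theta)=\sqrt{\theta^2+2\theta}-\theta$, the nonnegative root of $x^2=2\theta(1-x)$. It is increasing and concave, with $H(0)=0$ and $H(\infty)=1$. When $K\gg\ell$ we have $\beta\to0$, and (17) gives

$$
(1-\beta)x=H\left((1-\beta)^2\,\frac{(K-1)(1-e^{-2\lambda/K})}{2\ell}\right).
$$

For $\lambda\le\sqrt{K\ell}$, the argument of $H$ is $\{1+o(1)\}\lambda/\ell$ uniformly. For larger $\lambda$, both that argument and $\lambda/\ell$ tend to infinity uniformly. Therefore $x(\lambda)=\{1+o(1)\}H(\lambda/\ell)$ uniformly in $\lambda$.

For a finite state space, $\nu$ has finitely many atoms. Write (17) as

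$$
x^2=\frac{1-\rho^2}{\beta}(1-x)+(1-\rho^2)x .
$$

For fixed $\lambda>0$ and $K\gg\sqrt\ell$, we have $(1-\rho^2)/\beta\sim2\lambda/\ell$ and $1-\rho^2=o(\ell^{-1/2})$. So again $x\sim\sqrt{2\lambda/\ell}\sim H(\lambda/\ell)$. At $\lambda=0$ both sides vanish.

In either case, $\int H(\lambda/\ell)\,\nu(d\lambda)$ is at least a constant times $\ell^{-1/2}$, so the $O(r)$ term is negligible.

The function $m(t)=e^{-2t}I_1(2t)/t$ is a probability density satisfying

$$
\int_0^\infty e^{-2\theta t}m(t)\,dt=1-H(\theta)
$$

(Feller, 1971, Section XIII.3). Fubini's theorem gives the second formula in (10).

*Histories.* By Section 2.2, the walker gets past site $K-k$ with probability $1/(1+\beta k)$. Let $\vartheta$ have density $(1+t)^{-2}$ on $(0,\infty)$. Then

$$
\Sigma^{\rm hist}=E\,D\big(\lceil\vartheta/\beta\rceil/K\big)+O(r).
$$

Fix $a\in(0,1/2)$. On $\{\vartheta>a\}$, the argument of $D$ is $\{1+o(1)\}\vartheta/\ell$ uniformly. By concavity, replacing it by $\vartheta/\ell$ changes $D$ by a factor $1+o(1)$.

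On $\{\vartheta\le a\}$, either version contributes at most $aD(1/\ell)$ for large $N$. Meanwhile, $ED(\vartheta/\ell)\ge D(1/\ell)/2$. Also, $ED(\vartheta/\ell)$ is at least a constant times $(\log\ell)/\ell$, so the $O(r)$ term is negligible. Letting $a\to0$ gives the first formula in (10).

Since $m(t)\asymp(1+t)^{-3/2}$, integrating $D(s)\asymp\min(s^\gamma,1)$ in (10) gives the last two rows of the table.

*Surrogate index.* The centered indices form a martingale, with $M_0=0$ and $M_K=Y$. Put $\bar w_i=\sum_{i\le j<K}w_j$. Then $r$ times the variance of (9) is

$$
\sum_{i=1}^K(1-\bar w_i)^2E(M_i-M_{i-1})^2+\frac{K-1}{\ell}\sum_{j<K}w_j^2EM_j^2. \tag{18}
$$

Choose an integer $k$ with $s=k/K\asymp\ell^{-1/(1+\gamma)}$. Taking $w_j=1/k$ for $K-k\le j<K$, and zero otherwise, bounds (18) above by $D(s)+\operatorname{Var}(Y)/(\ell s)$.

For the lower bound, take any weights. If $\bar w_i\le1/2$ for all $i>K-k$, the first sum in (18) is at least $D(s)/4$. Otherwise, the Cauchy–Schwarz inequality gives $\sum_{j>K-k}w_j^2\ge1/(4k)$. For these $j$ and large $N$,

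$$
EM_j^2\ge\operatorname{Var}Y-D(s)\ge\tfrac12\operatorname{Var}Y .
$$

The second term of (18) is then at least $\operatorname{Var}(Y)/(16\ell s)$. Both $D(s)$ and $1/(\ell s)$ are of order $r^{\gamma/(1+\gamma)}$, which proves the first row. ∎

**Proof of Corollary 4.1.** By Lemma A.1, $\Sigma/r$ is the minimum of $E\varphi^2$ over functions $\varphi$ of the observed data for which $E[\varphi\mid Z]-Y$ is constant.

For (a), a feasible function for a single visit remains feasible when earlier visits are added. Conversely, take a feasible function for the given schedule and average it over the earlier visit times given $J$. The result is feasible for histories, and by Jensen's inequality its second moment is no larger.

For (b), equivalent laws of $Z$ have the same feasible functions. Their second moments differ by at most the bounds on the density. ∎
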